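# The leading constant of cache overhead for stencil operations on a direct-mapped cache

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the least number of replacement loads, over all orders of evaluation, needed to apply a fixed stencil on a large $d$-dimensional grid. The cache is direct-mapped, has $S$ one-word lines and holds only the input array. We let $S\to\infty$ and assume that the interference lattice has a basis of vectors of length $o(S^{1/(d-1)})$, which is true for almost all grid sizes. For stencils containing the origin and the coordinate unit vectors, we prove a lower bound in terms of central sections of the symmetrized convex hull of the stencil, and an upper bound in terms of prisms circumscribed about it. The leading constants agree for every such stencil in the plane, for the box and Freudenthal finite element stencils in every dimension, and for the three-dimensional 19-point stencil. For the 7-point star they differ by a factor of at most $2/\sqrt3$. The lower bound is in general larger than the isoperimetric one. It comes from showing that conflicts force every efficient order to advance by flat fronts of locally constant direction.

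## 1 Introduction

Stencil operators perform little arithmetic per word of data, so their speed depends largely on memory traffic. Each input word must enter the cache once. Any further loads are overhead, and they depend on the order of evaluation. They occur because the cache is small, and also because a word can occupy only certain places in it.

Tiling and padding are the usual remedies [13]. Conflicts between words are described by cache miss equations [8], whose solutions form a lattice that can guide the tiling [1, 6]. Lower bounds usually follow Hong and Kung [9]: the computation is divided into rounds, and an isoperimetric inequality is applied to each round.

Frumkin and Van der Wijngaart [6] showed in this way that the overhead per grid point is at least of order $S^{-1/(d-1)}$. They reached this order when the associativity exceeds the diameter of the stencil. For a direct-mapped cache, their algorithm and its successors [7] give $O(S^{-1/d})$ on lattices of bounded eccentricity. Leopold [11] and Hupp and Jacob [10] studied the constant for star stencils and a fully associative cache. Hupp and Jacob determined it in two dimensions and left a factor $\sqrt2$ in three. All these lower bounds use only the capacity of the cache.

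We determine the constant on a direct-mapped cache for many standard stencils, under the assumptions of Section 2. This takes two new arguments.

The first is a lower bound that uses conflicts. Suppose that two parts of the grid differ by a lattice vector. The part that is ahead of the other in time can change only where words are reloaded. Applied to all lattice vectors together, this observation forces the boundary of the computed region to be flat away from the reloaded words. Isoperimetry can then be used in one dimension fewer, where it gives a larger constant.

The second is an upper bound. We sweep pencils as in [6], but we replace the reduced lattice basis by one with $d-1$ long vectors, whose lengths and directions we can prescribe. For the 7-point star the resulting constant is smaller than that of [10], although our cache is more restrictive.

## 2 Cache model and definitions

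Let $d\ge2$, and let $G\subset\mathbb Z^d$ be a grid of sizes $n_1,\dots,n_d$. The word $u(x)$ has address $x_1+n_1x_2+\dots+n_1\cdots n_{d-1}x_d$. Its cache location is its address modulo $S$. Two words share a location exactly when their indices differ by a vector of the *interference lattice*

$$L=\{x\in\mathbb Z^d:\ x_1+n_1x_2+\dots+n_1\cdots n_{d-1}x_d\equiv0 \pmod S\}.$$

The determinant of $L$ is $S$.

A *stencil* is a finite set $K\subset\mathbb Z^d$ containing $0,e_1,\dots,e_d$. The points $x$ with $x+K\subset G$ are computed one at a time, in any order. We write $\tau(x)$ for the position of $x$ in that order. Computing $x$ reads the words $u(x+k)$, $k\in K$.

Reading a word that is absent from the cache causes a *load*. Every load of a word after its first is a *replacement load*, and a word that has one is called *reloaded*. As in the analysis of [6], only the input array occupies the cache, and it is not copied or rearranged. With one-word lines, loads and misses coincide. Let $\rho$ be the least number of replacement loads over all orders.

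Put $\ell=S^{1/(d-1)}$. We keep $d$ and $K$ fixed and consider sequences of caches and grids with $S\to\infty$. The grids are *large* if $\min_i n_i/\ell\to\infty$. They are *favorable* if $L$ has a basis of vectors of length $o(\ell)$. Lattices of bounded eccentricity qualify, since they have bases of length $O(S^{1/d})$. In the plane the condition says that the length of the shortest nonzero vector of $L$ tends to infinity. Appendix B shows that almost all grids are favorable.

The stencil enters through a centrally symmetric polytope and its width function:

$$W=\tfrac12\operatorname{conv}(K-K),\qquad \varphi(\xi)=\max_{k,k'\in K}\xi\cdot(k-k').$$

Note that $\varphi(\xi)\ge|\xi|/\sqrt d$. Bars around a set denote its cardinality or its volume in the appropriate dimension. Define

$$\alpha=\min_{|\xi|=1}\ \varphi(\xi)\,|W\cap\xi^\perp| .$$

A *tiling prism* is a body $B+[-z,z]$, where $B=-B$ is a convex body that tiles a linear hyperplane $H$ by lattice translations, and $z\notin H$. Let $\beta$ be the infimum of the volumes of the tiling prisms containing $W$.

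**Theorem.** *For a fixed stencil, a direct-mapped cache of size $S\to\infty$, and large favorable grids,*

$$(1-o(1))\,(d-1)\Big(\frac{\alpha}{S}\Big)^{\frac1{d-1}}\ \le\ \frac{\rho}{|G|}\ \le\ (1+o(1))\,(d-1)\Big(\frac{\beta}{S}\Big)^{\frac1{d-1}}. \tag{1}$$

*The equality $\alpha=\beta$ holds in the following cases.*

1. *For every stencil with $d=2$, both are the least area of a parallelogram containing $W$.*
2. *For the box $\{-r,\dots,r\}^d$, both are $(2r)^d$.*
3. *For the Freudenthal stencil $\{0,1\}^d\cup\{0,-1\}^d$, both are $2d$.*
4. *For the 19-point stencil $\{k\in\{0,\pm1\}^3:\|k\|_1\le2\}$, both are $8$.*

## 3 A lower bound for replacement loads

We fix an optimal order on each grid. After passing to a subsequence, we may assume that $\rho\ell/|G|$ has a limit $c$. We must show that $c\ge(d-1)\alpha^{1/(d-1)}$, so we may take $c$ finite.

We write $\mathcal H$ for $(d-1)$-dimensional Hausdorff measure, $\partial^*E$ for the reduced boundary of $E$, and $\nu$ for its outer unit normal. The standard facts that we use about these notions are listed in Appendix A.

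### 3.1 Capacity and conflict

The word $u(y)$ is read by the points of $y-K$. We say that a set *cuts* $y$ if it contains some of these points but not all. We consider only words for which all of $y-K$ is computed.

**Lemma 1.**

(a) *Among the words cut by an initial segment of the order, at most $S$ are not reloaded.*

(b) *Let $v\in L\setminus\{0\}$. If the set $\{x:\tau(x)<\tau(x+v)\}$ cuts $y$, then $u(y)$ or $u(y+v)$ is reloaded.*

*Proof.* In (a), a word that is cut and loaded only once is in the cache when the segment ends.

In (b), suppose that both words are loaded only once. They share a location, so all reads of one precede all reads of the other. Hence $\tau(y-k)-\tau(y-k+v)$ has the same sign for every $k\in K$, and $y$ is not cut. ∎

### 3.2 Passage to the limit

Fix a large number $N$. Pack the computed points with $(1-o(1))|G|/(N\ell)^d$ disjoint cubes of side $\lfloor N\ell\rfloor$. One of the cubes contains at most $(c+o(1))N^dS$ reloaded words. Put the origin at its corner and rescale it by $h=N/\lfloor N\ell\rfloor$ onto $Q=(0,N)^d$. We identify a grid point $x$ with the cell $hx+[0,h)^d$. Note that $h^{d-1}S\to1$.

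Let the measure $\omega_S$ give mass $h^{d-1}$ to each reloaded word of the cube. Let the function $T_S$ equal $h^d$ times the rank of a point among the points of the cube, in the order of evaluation.

If a set separates $x$ from $x+e_i$, then it cuts $x+e_i$. By Lemma 1(a), the sublevel sets of the functions $T_S$ therefore have uniformly bounded perimeters. Thus the $T_S$ are bounded in $BV(Q)$. Along a subsequence, $T_S\to T$ in $L^1$ and $\omega_S\to\omega$ weakly in $Q$, where

$$\omega(Q)\le c\,|Q|,\qquad |E_t|=t\quad\text{for }E_t=\{T<t\},\quad 0\le t\le|Q|. \tag{2}$$

In particular, $T$ carries Lebesgue measure on $Q$ to Lebesgue measure on $(0,|Q|)$.

Suppose that a sequence of rescaled discrete sets converges locally in $L^1$ to a set $E$. Suppose also that the words they cut, given mass $h^{d-1}$ each, are dominated by measures converging weakly to $\gamma$. For $k,k'\in K$, the indicator of the set can differ at $y-k$ and $y-k'$ only if $y$ is cut. Taking limits of difference quotients gives $|(k-k')\cdot D1_E|\le\gamma$. So $E$ has locally finite perimeter. Maximizing the densities over the finitely many pairs $k,k'$ gives

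$$\varphi(\nu)\,\mathcal H|_{\partial^*E}\le\gamma. \tag{3}$$

Apply this to $\{T_S<t\}$. Lemma 1(a) shows that for every $t$ there is a measure $\sigma_t$ with

$$\varphi(\nu)\,\mathcal H|_{\partial^*E_t}\le\omega+\sigma_t\quad\text{in }Q,\qquad \sigma_t(Q)\le1. \tag{4}$$

For $v\in\mathbb R^d$, put

$$F_v=\{x\in Q\cap(Q-v):T(x)<T(x+v)\}.$$

Because the grids are favorable, there are $v_S\in L$ with $hv_S\to v$. By (2) and Fubini's theorem, the set where $T(x)=T(x+v)$ is null for almost every $v$. For such $v$, the sets of Lemma 1(b) belonging to $v_S$ converge locally to $F_v$. Hence, for almost every $v$,

$$\varphi(\nu)\,\mathcal H|_{\partial^*F_v}\le\omega+\omega(\,\cdot+v)\quad\text{in }Q\cap(Q-v). \tag{5}$$

The rest of the proof uses only (2), (4) and (5).

### 3.3 The shape of an efficient order

Let $J$ be the jump set of $T$, with normal $\nu$ and one-sided limits $T^-<T^+$. The first lemma says that every jump in time is paid for in full by reloads.

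**Lemma 2.** $\varphi(\nu)\,\mathcal H|_J\le\omega$.

*Proof.* Let $J_v$ consist of those $x\in J$ for which $x+v\in Q$ and $T$ has an approximate limit at $x+v$ lying strictly between $T^-(x)$ and $T^+(x)$. At such a point, $1_{F_v}$ jumps across the same hyperplane as $T$.

Since $|J|=0$, we have $\omega(J+v)=0$ for almost every $v$. Thus (5) gives $\varphi(\nu)\mathcal H|_{J_v}\le\omega|_{J_v}$ for almost every $v$.

By (2), a point $x\in J$ belongs to $J_v$ for a set of vectors $v$ of volume $T^+(x)-T^-(x)$. Integration over $v$ gives

$$(T^+-T^-)\,\varphi(\nu)\,\mathcal H|_J\le(T^+-T^-)\,\omega|_J .$$

The weight is positive and can be cancelled. ∎

Among Borel subsets of $Q$ that are $\sigma$-finite for $\mathcal H$, choose one of largest $\omega$-measure. The union of a maximizing sequence will do. Add to it the points where $T$ has no approximate limit, and call the result $\Sigma$. Then $|\Sigma|=0$, and

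$$\omega(Z\setminus\Sigma)=0\quad\text{for every Borel set }Z\text{ that is }\sigma\text{-finite for }\mathcal H. \tag{6}$$

We call $(Q\cap\partial^*E_t)\setminus\Sigma$ the *front* at time $t$.

**Lemma 3.** *For almost every $t$, the front has a constant normal $\xi(t)$, and its area is at most $1/\varphi(\xi(t))$.*

*Proof.* Put $\mu_t=-D1_{E_t}=\nu\,\mathcal H|_{\partial^*E_t}$ in $Q$. Let $\mu'_t$ be its restriction to $Q\setminus\Sigma$, and put $m(t)=\mu'_t(Q)\in\mathbb R^d$.

Let $U(x,y)$ be the indicator of $T(x)<T(y)$ on $Q\times Q$. Its partial derivatives are the finite measures

$$D_xU=-\mu_{T(y)}(dx)\,dy,\qquad D_yU=dx\,\mu_{T(x)}(dy).$$

In the coordinates $x$ and $v=y-x$, their sum is $D1_{F_v}(dx)\,dv$. By (5) and (6), this sum is carried by the pairs with $x\in\Sigma$ or $y\in\Sigma$. Restricting to the other pairs, we obtain

$$\mu'_{T(y)}(dx)\,dy=dx\,\mu'_{T(x)}(dy).$$

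Now integrate over $y$. By (2) and the coarea formula,

$$DT|_{Q\setminus\Sigma}=\int_0^{|Q|}\mu'_t\,dt=m(T(x))\,dx. \tag{7}$$

Taking total variations, and using the coarea formula again, gives

$$\int_0^{|Q|}|\mu'_t|(Q)\,dt=|DT|(Q\setminus\Sigma)=\int_0^{|Q|}|m(t)|\,dt .$$

Since $|m(t)|\le|\mu'_t|(Q)$, equality holds for almost every $t$. For these $t$ the front has area $|m(t)|$, and its normal equals $\xi(t)=m(t)/|m(t)|$ almost everywhere. If $m(t)=0$, the front is null and we put $\xi(t)=e_1$. The bound on the area follows from (4) and (6). ∎

Next we show that the front cannot turn gradually.

**Lemma 4.** *Outside a null set of times, $\xi(t)$ takes only countably many values.*

*Proof.* By (7), the absolutely continuous part of $DT$ has density $g=m\circ T$. By (2), it suffices to show that $g$ has only countably many directions, outside a null subset of $Q$.

For almost every $e\in\mathbb R^d$, inequality (5) holds for all $v=e/j$, $j=1,2,\dots$. A subsequence of the sets $F_{e/j}$ then converges locally in $Q$ to a set $P_e$ with

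$$\mathcal H|_{\partial^*P_e}\le2\sqrt d\,\omega\quad\text{in }Q. \tag{8}$$

The quotients $j\,(T(x+e/j)-T(x))$ tend to $e\cdot g(x)$ almost everywhere. Up to null sets, $P_e$ therefore contains $\{e\cdot g>0\}$ and misses $\{e\cdot g<0\}$.

Choose a dense sequence of such vectors $e$. By (8), the union of the corresponding boundaries has area at most $2\sqrt d\,\omega(Q)$ in $Q$. Let $\mathcal P_k$ be the partition of $Q$ generated by the first $k$ sets $P_e$. The sum of the perimeters of its cells is bounded independently of $k$. By the isoperimetric inequality, the cells of volume less than $\eta$ have total volume at most $C\eta^{1/d}$, with $C$ independent of $k$ and $\eta$.

The union of these small cells increases with $k$. So, outside a set of volume $C\eta^{1/d}$, every point lies in a cell of volume at least $\eta$ of the common refinement of all the $\mathcal P_k$. Letting $\eta\to0$, we see that countably many cells of this refinement cover almost all of $Q$.

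Two nonzero vectors of different directions have scalar products of opposite signs with some $e$ in our sequence. Hence the nonzero values of $g$ have only one direction on each cell. ∎

### 3.4 Isoperimetry within a front

A point of $\Sigma$ at which $T$ has an approximate limit lies on $\partial^*E_t$ for at most one $t$. Since $\Sigma$ is $\sigma$-finite, for almost every $t$ the set $\partial^*E_t\cap\Sigma$ lies in $J$ up to an $\mathcal H$-null set. Call $t$ *regular* if this holds and the conclusion of Lemma 3 holds.

Call an interval $(t,t+\varepsilon)$ *good* if both ends are regular and $\xi(t)=\xi(t+\varepsilon)$. By Lemma 4 and continuity of translation in $L^1$, the set of $t$ for which the interval is not good has measure $o(1)$ as $\varepsilon\to0$. Averaging over shifts of a subdivision of step $\varepsilon$, we find $(|Q|-o(1))/\varepsilon$ disjoint good intervals.

Consider one of them. Let $\xi$ be the common normal, and put $A=E_{t+\varepsilon}\setminus E_t$, so that $|A|=\varepsilon$. Up to a null set, the reduced boundary of $A$ in $\mathbb R^d$ has two parts. One lies in the two fronts, has normal $\pm\xi$, and has area at most $2/\varphi(\xi)$. The other lies in $J\cup\partial Q$, and we define its cost to be

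$$w(A)=\frac12\int_{\partial^*A\cap(J\cup\partial Q)}\varphi(\nu)\,d\mathcal H .$$

The sets $A$ belonging to different intervals are disjoint, so a point lies on at most two of their reduced boundaries. Lemma 2 gives

$$\sum_A w(A)\le\omega(Q)+C_KN^{d-1}, \tag{9}$$

where $C_K$ depends only on $K$.

Let $A_s=A\cap\{x\cdot\xi=s\}$. For almost every $s$,

$$|A_s|\le\frac12\int_{\partial^*A}|\nu\cdot\xi|\,d\mathcal H\le\frac1{\varphi(\xi)}+\sqrt d\,w(A). \tag{10}$$

The support function of $W\cap\xi^\perp$ vanishes at $\pm\xi$ and is at most $\varphi/2$ everywhere. Wulff's inequality in the slices, in the form (13) of Appendix A, therefore gives

$$w(A)\ge(d-1)\,|W\cap\xi^\perp|^{\frac1{d-1}}\int_{|A_s|>0}|A_s|^{1-\frac1{d-1}}\,ds .$$

We insert (10) and use $\int|A_s|\,ds=\varepsilon$. For a constant $C'_K$, this yields

$$w(A)\ge(d-1)\,\varepsilon\left(\frac{\alpha}{1+C'_K\,w(A)}\right)^{\frac1{d-1}} .$$

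If $w(A)\le\sqrt\varepsilon$, it follows that $w(A)\ge(1-o(1))(d-1)\alpha^{1/(d-1)}\varepsilon$, uniformly in $A$. If $w(A)>\sqrt\varepsilon$, the same estimate is immediate for small $\varepsilon$.

Sum over the good intervals and let $\varepsilon\to0$. By (2) and (9),

$$(d-1)\,\alpha^{\frac1{d-1}}N^d\le cN^d+C_KN^{d-1}.$$

Since $N$ was arbitrary, this proves the lower bound in (1).

## 4 An upper bound for replacement loads. Sweeping with a long basis

We first show that a favorable lattice has hyperplane sections of any prescribed shape at the scale $\ell$.

**Lemma 5.** *Let the grids be favorable, and let $p_1,\dots,p_{d-1}$ be vectors of length $O(\ell)$. There are vectors $v_j=p_j+o(\ell)$ in $L$ that form a basis of $L\cap\operatorname{span}(v_1,\dots,v_{d-1})$.*

*Proof.* Take a reduced basis of $L$, ordered so that $|a_1|\ge\dots\ge|a_d|$. It satisfies $|a_1|=o(\ell)$ and $\prod_i|a_i|=O(S)$ [14]. Put $X_i=\ell/|a_i|$, so that $X_1\le\dots\le X_d$ and $X_1\to\infty$. By Cramer's rule, the $i$th coordinate of each $p_j$ in this basis is $O(X_i)$.

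We choose the integer coordinate columns of the $v_j$ in turn. Entry $i$ will be within $O(\sqrt{X_i})$ of its target. We maintain the property that the first $j$ columns, restricted to the first $j+1$ rows, are independent modulo every prime.

To choose column $j$, round its target entries. Let $\Delta$ be the leading $j\times j$ minor. By the induction hypothesis, which is vacuous for $j=1$, it is a nonzero linear form in the first $j$ entries of the new column. Changing one entry by one if necessary, we arrange that $\Delta\ne0$. We have $|\Delta|=O(X_{j+1}^d)$.

Primes that do not divide $\Delta$ impose no condition. Modulo a prime dividing $\Delta$, any dependence expresses the new column in terms of the earlier ones. The first $j$ rows determine its coefficients, so at most one residue is forbidden for entry $j+1$.

Let $\Delta$ have $k$ distinct prime factors. By inclusion and exclusion, any $Y$ consecutive integers include at least $Y2^{-k}-2^k$ that avoid all forbidden residues. The divisor bound gives $2^k=X_{j+1}^{o(1)}$, so $Y=\lceil\sqrt{X_{j+1}}\,\rceil$ suffices. This completes the induction.

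The resulting columns are independent modulo every prime, so they generate all integer vectors in their span. The error in each $v_j$ is $O(\sum_i\sqrt{X_i}\,|a_i|)=o(\ell)$. ∎

Fix a tiling prism $B+[-z,z]\supset W$, of volume $V$. Let $B$ tile $H$ by the lattice $\Gamma$ with basis $b_1,\dots,b_{d-1}$. Then

$$V=2\,|\det(b_1,\dots,b_{d-1},z)|.$$

Let $\pi$ be the projection onto $H$ along $z$. Fix $0<\varepsilon<1$ and put

$$t=(1-\varepsilon)(S/V)^{\frac1{d-1}},\qquad t'=(1-\varepsilon)t .$$

Apply Lemma 5 with $p_j=tb_j$, and define $f(x)=\det(v_1,\dots,v_{d-1},x)$. Since $K-K\subset2B+[-2z,2z]$, for large $S$ we have

$$f(L)\subset S\mathbb Z,\qquad |f(k-k')|\le t^{d-1}V+o(S)<S\quad(k,k'\in K). \tag{11}$$

The algorithm is as follows.

1. Tile $H$ by the sets $s+t'(B+\gamma)$, $\gamma\in\Gamma$, with a shift $s$ chosen below. Their inverse images under $\pi$ are the *pencils*.
2. Take the pencils one at a time.
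3. Within a pencil, compute the points in nondecreasing order of $f$.

We claim that, for large $S$, no word is loaded twice during one pencil. Otherwise there are three successive reads within the pencil: of a word $u(y)$ by a point $x$, of a conflicting word $u(y+v)$ by $x'$, and of $u(y)$ by $x''$. Here $v\in L\setminus\{0\}$ and $f(x)\le f(x')\le f(x'')$.

The vector $v$ lies in both $x'-x+(K-K)$ and $x'-x''+(K-K)$. By (11), the first inclusion gives $f(v)>-S$ and the second gives $f(v)<S$. Hence $f(v)=0$. By Lemma 5, $v=\sum_j c_jv_j$ with integers $c_j$ that are not all zero.

Let $\|\cdot\|_B$ be the norm on $H$ with unit ball $B$. Every nonzero vector of $\Gamma$ has norm at least $2$. Uniformly in the $c_j$, therefore,

$$\|\pi v\|_B\ge(1-o(1))\,t\,\Big\|\sum_j c_jb_j\Big\|_B\ge(2-o(1))\,t .$$

But $x$ and $x'$ lie in one pencil, so $\|\pi v\|_B\le2t'+O(1)$. This contradiction proves the claim.

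It follows that $u(y)$ is loaded at most once for each tile that meets $\pi(y-K)$. Choose $s$ uniformly modulo $t'\Gamma$. Almost surely no grid point lies on the boundary of a pencil. Put $C=\pi(\operatorname{conv}K)$. The expected number of tiles that meet $\pi(y-K)$ is at most

$$\frac{|t'B+C|}{|t'B|}=1+\frac{d-1}{t'}\cdot\frac{\mathrm{MV}(B,\dots,B,C)}{|B|}+O(t^{-2}),$$

where $\mathrm{MV}$ denotes mixed volume in $H$. Since $B=-B$, this mixed volume is unchanged when $C$ is replaced by $\frac12(C-C)=\pi W$. As $\pi W\subset B$, it is at most $|B|$. For some shift we therefore have

$$\rho\le|G|\left(\frac{d-1}{t'}+O(t^{-2})\right).$$

Letting $\varepsilon\to0$ and $V\to\beta$ proves the upper bound in (1).

A cache of the same size and higher associativity can imitate a direct-mapped one. So this upper bound also holds for every associativity under optimal replacement.

## 5 Matching bounds for common stencils

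We always have $|W|\le\alpha\le\beta$. The first inequality holds because the central section is the largest of the parallel sections of $W$. For the second, take $\xi$ normal to the base of a prism containing $W$.

**Planar stencils.** Let $\xi$ attain $\alpha$. Draw parallel supporting lines of $W$ at the two ends of the chord $W\cap\xi^\perp$. Together with the two supporting lines normal to $\xi$, they bound a parallelogram of area $\alpha$. It is a tiling prism, so $\beta=\alpha$. Any parallelogram containing $W$ can be centered at the origin and still contain $W$. This proves case 1.

In higher dimensions, $\alpha$ is given by a finite calculation. By Busemann's theorem [4], the function $\xi\mapsto|\xi|/|W\cap\xi^\perp|$ is convex. Its maximum over the polytope $\{\varphi\le1\}$ is $1/\alpha$, and it is attained at a vertex. These vertices are normal to the facets of $W$. Thus

$$\alpha=\min\{\varphi(\xi)\,|W\cap\xi^\perp|:\ \xi\text{ is a unit facet normal of }W\}. \tag{12}$$

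**Box stencils.** Here $W=[-r,r]^d$ is itself a tiling prism. This proves case 2.

**Freudenthal stencils.** These are the stencils of linear finite elements on the standard triangulation of the cubic grid. Their polytope is

$$W_d=\{x:\ |x_i|\le1,\ |x_i-x_j|\le1\}.$$

Write $x_i=y_i-y_0$ with $y_0+\dots+y_d=0$. This identifies $W_d$ with the Voronoi cell of the root lattice $A_d$ [15]. The image of $A_d$ has index $d+1$ in $\mathbb Z^d$, so $W_d$ is a lattice tile of volume $d+1$.

Permutations of $y_0,\dots,y_d$ preserve volume and act transitively on the facets. The expression in (12) is the volume of a prism, so it is invariant under these maps. We may therefore take $\xi=e_d$. The width is $2$ and the section is $W_{d-1}$, which gives $\alpha=2d$. The tiling prism $W_{d-1}\times[-1,1]$ contains $W_d$ and has this volume. This proves case 3.

**The 19-point stencil.** Here $W$ is a cuboctahedron. A square facet gives width $2$ and a section of area $4$. A triangular facet gives width $4/\sqrt3$ and a hexagonal section of area $3\sqrt3$. Hence $\alpha=\min(8,12)=8$, which is the volume of the circumscribed cube. This proves case 4 and completes the proof of the theorem.

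**The 7-point star.** Here $W$ is the unit octahedron. Each facet gives width $2/\sqrt3$ and a section of area $3\sqrt3/4$, so $\alpha=3/2$. Three of the four pairs of facet planes bound a parallelepiped of volume $2$, so $\beta\le2$.

The table gives the constant $c$ in $\rho\approx c\,|G|\,S^{-1/(d-1)}$. For comparison it also gives $(d-1)|W|^{1/(d-1)}$, which for stars is the isoperimetric lower bound of [10].

| $d$ | Stencil | Isoperimetric constant | Direct-mapped constant $c$ |
|---|---|---|---|
| 2 | 5-point star | $2$ | $2$ |
| 2 | 7-point Freudenthal | $3$ | $4$ |
| 2 | 9-point box | $4$ | $4$ |
| 3 | 7-point star | $\sqrt{16/3}$ | between $\sqrt6$ and $\sqrt8$ |
| 3 | 15-point Freudenthal | $4$ | $\sqrt{24}$ |
| 3 | 19-point | $\sqrt{80/3}$ | $\sqrt{32}$ |
| 3 | 27-point box | $\sqrt{32}$ | $\sqrt{32}$ |

Hupp and Jacob count a write and a read for each reload, so their constants must be halved for this comparison. Their upper bound for the 7-point star then becomes $\sqrt{32/3}$. For one-word lines, Section 4 lowers it to $\sqrt8$ for the fully associative cache as well.

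## 6 Conclusions and future work

On large favorable grids, we have found the leading constant of the direct-mapped overhead for all planar stencils in the sense of Section 2, for box and Freudenthal stencils in all dimensions, and for the 19-point stencil. In each of these cases, straight pencils swept by a suitably chosen lattice hyperplane are asymptotically optimal among all orders.

The constant of the 7-point star remains undetermined. The lower bound uses associativity one, and we do not know whether a more associative cache can beat it. Its proof relies on compactness and gives no rate of convergence. Misses with longer cache lines, and conflicts between several arrays, are not treated here.

## Appendix A: Functions of bounded variation

The following facts can be found in [2, Chapter 3] and [12, Chapters 16, 18 and 20].

A bounded sequence in $BV(Q)$ has a subsequence converging in $L^1$, and variation is lower semicontinuous. A set $E$ of finite perimeter satisfies $-D1_E=\nu\,\mathcal H|_{\partial^*E}$. It has density $1/2$ at every point of $\partial^*E$, and $\partial^*E$ agrees with the jump set of $1_E$ up to an $\mathcal H$-null set. Up to such a set, the reduced boundary of an intersection or a difference lies in the union of the two reduced boundaries, with the same normal up to sign.

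For $T\in BV(Q)$, the coarea formulas are

$$DT=-\int D1_{\{T<t\}}\,dt,\qquad |DT|=\int|D1_{\{T<t\}}|\,dt .$$

The set where $T$ has no approximate limit is $\sigma$-finite for $\mathcal H$, and $\mathcal H$-almost all of it lies in the jump set $J$. Where the reduced boundary of a sublevel set meets $J$, the two normals agree almost everywhere up to sign. Let $g$ be the density of the absolutely continuous part of $DT$. Restriction to lines shows that $j(T(x+e/j)-T(x))\to e\cdot g(x)$ almost everywhere, for each fixed $e$.

Finally, let $A$ be a bounded set of finite perimeter, let $|\xi|=1$, and put $A_s=A\cap\{x\cdot\xi=s\}$. The function $s\mapsto|A_s|$ has compact support and variation at most $\int_{\partial^*A}|\nu\cdot\xi|\,d\mathcal H$. This gives the first inequality in (10).

Almost every slice has finite perimeter, and its normal $\nu_s$ is the normalized projection of $\nu$. Let $C\subset\xi^\perp$ be a symmetric convex body with support function $h_C$. The slicing formula and Wulff's inequality give

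$$\int_{\partial^*A}h_C(\nu)\,d\mathcal H=\int ds\int_{\partial^*A_s}h_C(\nu_s)\,d\mathcal H^{d-2}\ \ge\ (d-1)\,|C|^{\frac1{d-1}}\int_{|A_s|>0}|A_s|^{1-\frac1{d-1}}\,ds. \tag{13}$$

For $d=2$, the inequality says only that a nonempty bounded slice has at least two endpoints.

## Appendix B: Almost all grids are favorable

Let $n_1,\dots,n_{d-1}$ be independent and uniform modulo $S$, and fix $\eta>0$. We show that the last successive minimum of $L$ exceeds $\eta\ell$ with probability $o(1)$. This suffices, because the vectors of a reduced basis are at most a constant factor longer than that minimum. No assumption is made on the factorization of $S$.

If the last minimum exceeds $\eta\ell$, the transference theorem [3] gives a nonzero dual vector of length at most $d/(\eta\ell)$. The dual lattice is

$$\mathbb Z^d+\mathbb Z\,(1,n_1,n_1n_2,\dots,n_1\cdots n_{d-1})/S .$$

Put $M=dS/(\eta\ell)$, and take $S$ so large that $M<S/2$. There are then integers $y_1,\dots,y_d\in[-M,M]$ with $y_1\ne0$ and $y_{i+1}\equiv n_iy_i\pmod S$. We bound the expected number of such sequences.

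Given $y_i$, the residue $y_{i+1}$ is uniform on the multiples of $g_i=\gcd(y_i,S)$. It is nonzero and lies in $[-M,M]$ with probability at most $2M/S$. Sequences without a zero term therefore contribute at most

$$2M(2M/S)^{d-1}=O(1/\ell).$$

Let $D$ be the number of divisors of $S$, and put $\theta=2MD/S$. The divisor bound gives $\theta\to0$. Moreover,

$$\sum_{0<|y|\le M}\gcd(y,S)\le2MD=\theta S .$$

Given $y_i$, the expectation of $g_{i+1}$ restricted to the event $0<|y_{i+1}|\le M$ is thus at most $\theta g_i$. Given $y_j$, the probability that $y_{j+1}=0$ is $g_j/S$. After summation over $y_1$, the sequences whose first zero is $y_{j+1}$ contribute at most $\theta^j$. The total is $O(1/\ell+\theta)=o(1)$, as required.

## Acknowledgements

The interference lattice and the use of pencils are taken from [6, 8]. The treatment of conflict-free storage as a lattice packing also appears in [5].
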